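\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tth}{{\tilde\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}

\title{Compatible features for the whole trust region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust region methods fit a critic once and then optimize a surrogate objective over many target policies. The compatible features of Tomczak et al.\ \cite{tomczak} remove the bias of the surrogate gradient at one target only. We construct a single least squares critic that keeps this exactness at a prescribed target and has bias $O(n^{-1/2})$ at all targets simultaneously, where $n$ is the number of added blocks of features. We then determine how large a critic has to be. For smooth policies with $d$ parameters and a trust region of radius $r$, the optimal bias of a critic with $m$ continuously fitted parameters is of order $r^{k-1}\sqrt{d/m}$ when $d^{k-1}\ll m\ll d^k$, for each $k\ge2$. Least squares with fixed features cannot do better than order $r^{k-1}$. We also characterize all critic classes, linear or not, whose least squares fit is exactly unbiased. This answers the question of whether compatible features are unique.
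\end{abstract}

\section{Introduction}

An approximate critic usually biases the policy gradient. Sutton et al.\ \cite{sutton} and Konda and Tsitsiklis \cite{konda} showed that the bias disappears when the critic is a least squares fit on the score features of the policy. Algorithms such as TRPO and PPO \cite{trpo,ppo} optimize a surrogate objective instead, and Tomczak et al.\ \cite{tomczak} found features that make its gradient unbiased at a given target policy.

Those features depend on the target. The critic must therefore be refitted after every inner step of the optimization. If it is frozen, the guarantee is lost, and a step that the critic recommends can lower the return. In this paper we ask what one critic can guarantee for all targets together.

We first turn the sufficient condition of \cite{tomczak} into a necessary and sufficient one for arbitrary critic classes (Theorem \ref{thm:class}). It implies that exactness on a whole trust region can require a tabular critic. Our main result is a critic that is exact at chosen targets and uniformly accurate at all others, so that it supports monotonic improvement while frozen (Theorem \ref{thm:main}). Theorems \ref{thm:rate} and \ref{thm:lower} then give matching upper and lower bounds on the bias in terms of the size of the critic.

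\section{Preliminaries}

Consider an MDP $\langle \mathcal S,\mathcal A,P,R,\rho_0,\gamma\rangle$ with general state and action spaces, a bounded reward $R$ and $\gamma\in(0,1)$. Policies have positive densities and are indexed by an open set $\Theta\subset\R^d$. The data are gathered by $\pi_\theta$, and $\pi_\tth$ denotes a target policy. We write $J$ for the expected discounted return, and $Q$ and $A$ for the action value and advantage functions of $\pi_\theta$. Let $\rho$ be the discounted state occupancy of $\pi_\theta$, normalized to total mass one.

Let $H=L^2(\rho\pi_\theta)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $H_0$ be the closed subspace of functions with mean zero under $\pi_\theta(\cdot|s)$ at almost every state. We write $\Pi_E$ for the orthogonal projection onto a subspace $E$, and $|\cdot|$ for the Euclidean norm. Define
\begin{equation}
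z_\tth=\frac{\pi_\tth}{\pi_\theta}-1,\qquad \ell_f(\tth)=\langle f,z_\tth\rangle .
\end{equation}
We assume that $\tth\mapsto z_\tth$ is continuously differentiable as a map into $H$. In a finite MDP this holds for every continuously differentiable policy. The function $z_\tth$ and its derivatives lie in $H_0$, and
\begin{equation}
\nabla\ell_f(\tth)=\langle f,\nabla z_\tth\rangle=\iint\nabla\pi_\tth(a|s)\,f(s,a)\,da\,\rho(ds).
\end{equation}
The surrogate objective of \cite{kakade,trpo} is
\begin{equation}
L_{\pi_\theta}(\pi_\tth)=J(\pi_\theta)+\frac{\ell_A(\tth)}{1-\gamma}.
\end{equation}
Using a critic $f$ means replacing $\ell_A=\ell_Q$ by $\ell_f$. For a set of targets $U\subset\Theta$ put
\begin{equation}
\|g\|_U=\sup_{\tth\in U}|\nabla\ell_g(\tth)| .
\end{equation}
We call $\|A-f\|_U$ the \emph{bias of $f$ on $U$}. As in \cite{sutton,tomczak}, all expectations are exact.

The dynamics are fixed throughout, and the reward varies. Every bounded function $q$ is the action value function of a bounded reward, namely $R(s,a)=q(s,a)-\gamma\,\E[q(s',a')\mid s,a]$ with $a'\sim\pi_\theta(\cdot|s')$. If moreover $q\in H_0$, then $A=q$.

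\section{Related work}

The result that we strengthen is the following. Its case $\tth=\theta$ is due to \cite{sutton,konda}.

\begin{theorem}[{\cite[Theorems 3 and 4]{tomczak}}]\label{thm:old}
Fix a target $\tth$, and let $\beta$ be $\pi_\theta$ or $\pi_\tth$. Let $f=c_0+w^\top\nabla\pi_\tth/\beta$, where $w$ minimizes the squared error to $Q$ under $\rho\beta$. Then $\nabla\ell_f(\tth)=\nabla\ell_A(\tth)$.
\end{theorem}

A linear critic may also contain further features \cite{konda}. Sutton et al.\ record a remark of Tsitsiklis that linearity in the score may be the only way to meet their compatibility condition. Tomczak et al.\ state this as a conjecture that no other features give an unbiased gradient, and note that their surrogate admits two choices.

Other work on compatible critics concerns features taken at the current policy. Pajarinen et al.\ \cite{pajarinen} solve the trust region problem of such a critic in closed form for log-linear policies. Wang et al.\ \cite{wang} give finite-time guarantees for compatible actor-critic methods. Kordabad et al.\ \cite{kordabad} add second order terms for deterministic policies. To our knowledge, neither a converse for nonlinear critics nor the critic size needed for a whole trust region has been established.

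The surrogate is useful because of the following bound.

\begin{theorem}[{\cite[Theorem 1]{trpo}}]\label{thm:trpo}
Let $\alpha(\tth)$ be the supremum over states of the total variation distance between $\pi_\theta(\cdot|s)$ and $\pi_\tth(\cdot|s)$. Then
\begin{equation}
J(\pi_\tth)\ge L_{\pi_\theta}(\pi_\tth)-\frac{4\gamma\sup|A|}{(1-\gamma)^2}\,\alpha(\tth)^2 .
\end{equation}
\end{theorem}

Our proofs borrow from several areas. Theorem \ref{thm:class} adapts the distance function argument behind the Bony--Brezis invariance theorem and the Lipschitz criteria of proximal analysis \cite{clarke}. Part (ii) of Theorem \ref{thm:main} uses the energy increment argument of weak regularity and multiaccuracy \cite{frieze,ttv,hkrr}, which B\l asiok et al.\ \cite{blasiok} apply to loss minimization. Part (iii) is a tree packing argument in the style of \cite{littlestone}. Metric entropy has been related to greedy algorithms by Li and Siegel \cite{li}, and to multiaccuracy by Hu et al.\ \cite{hu}. Theorem \ref{thm:rate}(ii) rests on the $M^*$ bound \cite{pajor,vershynin}. The use of the Borsuk--Ulam theorem for continuous parametrizations follows DeVore et al.\ \cite{devore}.

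\section{Compatible critics for a single target}

In this section $\beta$ is any policy, and norms and distances refer to $L^2(\rho\beta)$. A critic class is any nonempty set $\C\subset L^2(\rho\beta)$. Since a best approximation need not exist, we call a sequence $f_j\in\C$ a \emph{least squares fit} if $\|Q-f_j\|\to\dist(Q,\C)$. A minimizer is the case of a constant sequence. We assume that
\begin{equation}
\Psi=\big\{v^\top\nabla\pi_\tth/\beta:\ v\in\R^d\big\}\subset L^2(\rho\beta).
\end{equation}
For $h=v^\top\nabla\pi_\tth/\beta$, the number $\langle Q-f,h\rangle$ is the error of the gradient at $\tth$ in direction $v$.

\begin{theorem}[Characterization of compatible critics]\label{thm:class}
For $h\in\Psi$ and $\kappa\ge0$ the following are equivalent.
\begin{itemize}
\item[(a)] For every reward, every least squares fit has $\limsup_j|\langle Q-f_j,h\rangle|\le\kappa\dist(Q,\C)$.
\item[(b)] For every reward, some least squares fit has this property.
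\item[(c)] $\dist(f+th,\C)\le\kappa|t|$ for all $f\in\C$ and $t\in\R$.
\end{itemize}
In particular, least squares over $\C$ gives an unbiased gradient at $\tth$ for every reward if and only if
\begin{equation}\label{eq:cyl}
\overline{\C}=\Psi+\mathcal G\quad\text{for some set }\mathcal G\subset\Psi^\perp .
\end{equation}
\end{theorem}

\begin{proof}
Write $\delta(q)=\dist(q,\C)$, which is $1$-Lipschitz in $q$. Clearly (a) implies (b).

Assume (b). A bounded $q$ is the action value function of some reward. Expanding $\|q-f_j+\tau h\|^2$ along the fit provided by (b) gives
\begin{equation}\label{eq:step}
\delta(q+\tau h)^2\le\delta(q)^2+2\kappa|\tau|\,\delta(q)+\tau^2\|h\|^2\qquad(\tau\in\R).
\end{equation}
Both sides are continuous in $q$ and bounded functions are dense, so \eqref{eq:step} holds for all $q$. Fix $f\in\C$ and put $\varphi(t)=\delta(f+th)$. This function is Lipschitz and $\varphi(0)=0$. Let $t$ be a point of differentiability. If $\varphi(t)=0$, then $t$ is a minimum and $\varphi'(t)=0$. If $\varphi(t)>0$, apply \eqref{eq:step} with $q=f+th$ and let $\tau\to0$ from both sides to get $|\varphi'(t)|\le\kappa$. Integration gives (c).

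Assume (c). Let $(f_j)$ be a fit and let $c$ be a limit point of the bounded sequence $\langle Q-f_j,h\rangle$. By (c) and the triangle inequality, $\delta(Q)\le\|Q-f_j-th\|+\kappa|t|$. Hence
\begin{equation}
\delta(Q)\le\big(\delta(Q)^2-2tc+t^2\|h\|^2\big)^{1/2}+\kappa|t|\qquad(t\in\R).
\end{equation}
If $\delta(Q)>0$, expanding at $t=0$ gives $|c|\le\kappa\,\delta(Q)$. If $\delta(Q)=0$, then $c=0$ by Cauchy--Schwarz. This proves (a).

Finally, (c) holds with $\kappa=0$ for all $h\in\Psi$ exactly when $\overline\C+\Psi=\overline\C$. This is \eqref{eq:cyl} with $\mathcal G=\overline\C\cap\Psi^\perp$.
\end{proof}

Both cases of Theorem \ref{thm:old} follow by taking $\C=c_0+\Psi$. Condition (c) also gives the exact worst-case bias, per unit of fitting error, of any architecture that is not compatible.

The theorem answers the uniqueness question for least squares. Nonlinear compatible classes exist, since $\mathcal G$ is unrestricted, but up to closure each one contains a free linear term in the features $\nabla\pi_\tth/\beta$. Suppose that a compatible class is a closed subset of $L^2(\rho\beta)$ and a connected manifold of dimension $\dim\Psi$. Each $g+\Psi$ with $g\in\mathcal G$ is then closed in $\C$, and it is open in $\C$ by invariance of domain. So $\C=c_0+\Psi$. Thus the minimal compatible class is unique, up to its offset, for each weighting $\beta$. The two choices in \cite{tomczak} come from two different weightings.

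\section{Compatible features for the whole trust region}

We return to the weighting $\beta=\pi_\theta$. Fix a finite-dimensional space $E_0\subset H_0$ of base features, and for each target put
\begin{equation}
\Phi(\tth)=\operatorname{span}\{z_\tth,\ \partial_1z_\tth,\dots,\partial_dz_\tth\}.
\end{equation}
The \emph{anchored critic} with anchors $\theta_1,\dots,\theta_n$ is the least squares fit of $Q$ in $E_0+\Phi(\theta_1)+\dots+\Phi(\theta_n)$. It has the form
\begin{equation}\label{eq:critic}
f=e+\sum_{j=1}^n\Big[c_j\Big(\frac{\pi_{\theta_j}}{\pi_\theta}-1\Big)+w_j^\top\frac{\pi_{\theta_j}}{\pi_\theta}\nabla\log\pi_{\theta_j}\Big],\qquad e\in E_0 .
\end{equation}
All features lie in $H_0$, so fitting $A$ gives the same $f$. Counting the anchors, $f$ has $\dim E_0+(2d+1)n$ real parameters.

\begin{theorem}[One critic for all targets]\label{thm:main}
Let $U\subset\Theta$ be any set of targets.
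\begin{itemize}
\item[(i)] An anchored critic satisfies $\ell_f=\ell_A$ and $\nabla\ell_f=\nabla\ell_A$ at each of its anchors.
\item[(ii)] For every reward and every $n\ge0$ there are at most $n$ anchors in $U$ such that
\begin{equation}\label{eq:uniform}
|\langle A-f,h\rangle|\le\frac{\dist(A,E_0)\,\dist(h,E_0)}{\sqrt{n+1}}\qquad\text{for all }\tth\in U,\ h\in\Phi(\tth).
\end{equation}
\item[(iii)] Suppose that some list of at most $2^b$ critics in $H$ contains, for every reward with $\|A\|\le1$, a critic with bias at most $\varepsilon$ on $U$. Then for every such reward an anchored critic with at most $b$ anchors has bias at most $\varepsilon$ on $U$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) holds because $A-f$ is orthogonal to every $\Phi(\theta_j)$.

For (ii) and (iii) we use the same procedure. Start from $f_0=\Pi_{E_0}A$. If $f_{j-1}$ violates the required bound, choose a target $\theta_j\in U$ and a function $h_j\in\Phi(\theta_j)$ that witness the violation. Then set
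\begin{equation}
E_j=E_{j-1}+\Phi(\theta_j),\qquad f_j=\Pi_{E_j}A,\qquad g_j=f_j-f_{j-1}.
\end{equation}
Since $g_j\in E_j\cap E_{j-1}^\perp$, the $g_j$ are orthogonal to each other and to $E_0$. Using also $h_j\in E_j$, we have
\begin{equation}\label{eq:energy}
\sum_j\|g_j\|^2\le\dist(A,E_0)^2,\qquad\langle A-f_{j-1},h_j\rangle=\langle g_j,h_j\rangle .
\end{equation}

For (ii), note that $|\langle g_j,h_j\rangle|\le\|g_j\|\dist(h_j,E_0)$. A violation of \eqref{eq:uniform} therefore forces $\|g_j\|^2>\dist(A,E_0)^2/(n+1)$. By \eqref{eq:energy} there cannot be $n+1$ violations.

For (iii), a violation provides $h_j=v_j^\top\nabla z_{\theta_j}$ with $|v_j|=1$ and $|\langle g_j,h_j\rangle|>\varepsilon$. Suppose that $n$ steps have been made. For $\sigma\in\{-1,1\}^n$ let $q_\sigma=\sum_j\sigma_jg_j$. This function lies in the unit ball of $H_0$. Let $j$ be the first index at which $\sigma$ and $\sigma'$ differ. Since $g_i\perp h_j$ for $i>j$,
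\begin{equation}
\|q_\sigma-q_{\sigma'}\|_U\ge|\langle q_\sigma-q_{\sigma'},h_j\rangle|=2|\langle g_j,h_j\rangle|>2\varepsilon .
\end{equation}
Truncate each $q_\sigma$ at a high level and project it onto $H_0$. This keeps it in the unit ball and preserves the finitely many strict inequalities above. We obtain $2^n$ advantage functions of bounded rewards, and no critic has bias at most $\varepsilon$ for two of them. Hence $2^n\le2^b$.
\end{proof}

Take $E_0$ to be the span of the compatible features $\nabla z_\tth$ at a prescribed target. The right side of \eqref{eq:uniform} vanishes for these features, so the conclusion of Theorem \ref{thm:old} is retained for every $n$. At all other targets the same critic satisfies
\begin{equation}
|v^\top(\nabla\ell_A-\nabla\ell_f)(\tth)|\le\frac{\|A\|\,\|v^\top\nabla z_\tth\|}{\sqrt{n+1}},\qquad
|\ell_A(\tth)-\ell_f(\tth)|\le\frac{\|A\|\,\|z_\tth\|}{\sqrt{n+1}} .
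\end{equation}
Here $\|z_\tth\|^2$ is the average $\chi^2$ divergence of $\pi_\tth$ from $\pi_\theta$. These bounds hold for deep policies, and the number of states, actions or policy parameters does not appear in them.

The violating target in the proof is arbitrary. An optimizer that refits only when \eqref{eq:uniform} fails at its current iterate therefore refits at most $n$ times, however long it runs. Part (iii) says that, for every policy class, the number of anchors needed is at most the number of bits needed by any critic whatsoever.

Because \eqref{eq:uniform} controls values as well as gradients, it gives monotonic improvement with a frozen critic. Put $\Delta(\tth)=\dist(A,E_0)\dist(z_\tth,E_0)/\sqrt{n+1}$. By Theorem \ref{thm:trpo}, every $\tth\in U$ satisfies
\begin{equation}\label{eq:mpi}
J(\pi_\tth)-J(\pi_\theta)\ge\frac{\ell_f(\tth)-\Delta(\tth)}{1-\gamma}-\frac{4\gamma\sup|A|}{(1-\gamma)^2}\,\alpha(\tth)^2 .
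\end{equation}
The right side is zero at $\tth=\theta$, so maximizing it over a set $U$ that contains $\theta$ cannot lower the return. It is within $2\Delta(\tth)/(1-\gamma)$ of the bound that the true advantage would give.

For smooth policies, a suitable choice of $E_0$ yields a faster rate.

\begin{theorem}[Bias of a critic with $m$ parameters]\label{thm:rate}
Let $k\ge2$ and let $U=\{\tth:|\tth-\theta|\le r\}\subset\Theta$. Assume that $\tth\mapsto z_\tth$ is $C^k$ as a map into $H$, with $\|D^kz_\tth[v_1,\dots,v_k]\|\le M$ for all $\tth\in U$ and unit vectors $v_i$. Let $m\ge2\binom{d+k-1}{k-1}$, and consider rewards with $\|A\|\le1$.
\begin{itemize}
\item[(i)] For each reward, an anchored critic with at most $m$ real parameters has
\begin{equation}
\|A-f\|_U\le\frac{\sqrt6\,M}{(k-1)!}\,r^{k-1}\sqrt{\frac dm}.
\end{equation}
\item[(ii)] There are at most $m$ features that do not depend on the reward, and weights that depend continuously on $A$, such that the resulting linear critic has
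\begin{equation}
\|A-f\|_U\le\frac{C\,M}{(k-2)!}\,r^{k-1}\sqrt{\frac dm},
\end{equation}
where $C$ is an absolute constant.
\end{itemize}
In both cases, $d$ further features make the gradient exact at any prescribed target.
\end{theorem}

The proof of (ii) uses two standard results. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{vershynin} states that centered Gaussian processes with $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$ satisfy $\E\sup X\le\E\sup Y$. For the second, let $K$ be a bounded subset of a Euclidean space, let $G$ be a standard Gaussian vector, and put $\omega(K)=\E\sup_{h\in K}\langle G,h\rangle$. The $M^*$ bound \cite[Theorem 9.4.2]{vershynin} gives, for each $m'\ge1$, a subspace $F$ of codimension at most $m'$ with $\operatorname{diam}(K\cap F)\le C_0\,\omega(K)/\sqrt{m'}$. Here $C_0$ is an absolute constant.

\begin{proof}
We may assume $M>0$. Let $E_0$ be spanned by the partial derivatives of $z$ at $\theta$ of orders $1,\dots,k-1$. There are $N=\binom{d+k-1}{k-1}-1\le m/2$ of them. For $u,v$ in the unit ball of $\R^d$ put
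\begin{equation}
T(u,v)=(\mathrm{Id}-\Pi_{E_0})\,Dz_{\theta+ru}[v].
\end{equation}
Expand $Dz$ and $D^2z$ around $\theta$. Every term involving a derivative of order below $k$ lies in $E_0$, so Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|T(u,v)\|\le\frac{Mr^{k-1}}{(k-1)!}|v|,\qquad
\big\|(\mathrm{Id}-\Pi_{E_0})D^2z_{\theta+ru}[y,v]\big\|\le\frac{Mr^{k-2}}{(k-2)!}|y||v| .
\end{equation}

For (i), take $n=\lfloor(m-N)/(2d+1)\rfloor$, so that $n+1\ge m/(6d)$. Then apply \eqref{eq:uniform} with the first bound in \eqref{eq:taylor}.

For (ii), put $\lambda=Mr^{k-1}/(k-2)!$, $m'=m-N$ and $\eta=\lambda\sqrt{d/m'}$. By \eqref{eq:taylor},
\begin{equation}
\|T(u,v)-T(u',v')\|\le\lambda\big(|u-u'|+|v-v'|\big).
\end{equation}
The range of $T$ is compact, so it lies within distance $\eta$ of a finite-dimensional space $W\subset E_0^\perp$. Let $K$ be the convex hull of the points $\Pi_WT(u,v)$. It is compact and symmetric. Compare the process $\langle G,\Pi_WT(u,v)\rangle$ with $\sqrt2\lambda(G_1^\top u+G_2^\top v)$, where $G_1,G_2$ are independent standard Gaussian vectors in $\R^d$. The Sudakov--Fernique inequality gives $\omega(K)\le2\sqrt2\lambda\sqrt d$.

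By the $M^*$ bound there is a subspace $F\subset W$ of codimension at most $m'$ with $\operatorname{diam}(K\cap F)\le2\sqrt2C_0\eta$. Let $E=W\cap F^\perp$ and $q=A-\Pi_{E_0}A$. Since $K$ is compact and convex, the minimax theorem gives
\begin{equation}
\inf_{g\in E}\max_{h\in K}\langle q-g,h\rangle=\max_{h\in K\cap F}\langle q,h\rangle\le2\sqrt2C_0\eta .
\end{equation}
For $g\in E$ we have $q-g\perp E_0$ and $g\in W$. Therefore the critic $f=\Pi_{E_0}A+g$ satisfies
\begin{equation}
\|A-f\|_U=\sup_{u,v}\langle q-g,T(u,v)\rangle\le\max_{h\in K}\langle q-g,h\rangle+\eta .
\end{equation}
So every $A$ in the unit ball of $H_0$ has some $g_A\in E$ with bias strictly below $(2\sqrt2C_0+2)\eta$. As $\|\cdot\|_U$ is a continuous seminorm, the same $g_A$ works in a neighborhood of $A$. Average these choices with a partition of unity subordinate to the neighborhoods. The result depends continuously on $A$, and it obeys the same bound by convexity. Since $\dim(E_0+E)\le m$ and $m'\ge m/2$, part (ii) follows.

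Finally, add the compatible features of a prescribed target to $E_0$, keeping $n$ and $m'$ unchanged. The bounds \eqref{eq:taylor} still hold, and in both constructions $A-f\perp E_0$.
\end{proof}

The critic in (ii) can also be stored with finite precision. Let $\varepsilon$ be its bias bound and let $M_1=\sup_U\|Dz\|$. Every critic used lies in one space of dimension at most $m$ and has $\|f\|_U\le M_1+\varepsilon$. By the usual volume bound, this ball has an $\varepsilon$-net with at most $(3+2M_1/\varepsilon)^m$ points. Thus $m\log_2(3+2M_1/\varepsilon)$ bits suffice for bias $2\varepsilon$.

\section{Lower bounds}

We test these guarantees on a standard softmax policy. There is one state, the actions are $a\in\{-1,1\}^d$, and $\pi_u(a)\propto\exp(u^\top a)$. Take $\theta=0$ and $U=\{u:|u|\le r\}$ with $0<r\le1/2$. Write $\chi_S(a)=\prod_{i\in S}a_i$ and $\hat g(S)=\langle g,\chi_S\rangle$. Then
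\begin{equation}\label{eq:fourier}
1+z_u=\prod_{i=1}^d(1+a_i\tanh u_i),\qquad
\ell_g(u)=\sum_{S\ne\emptyset}\hat g(S)\prod_{i\in S}\tanh u_i .
\end{equation}
With one state, the surrogate equals $J$ and $A=R-\E R$. In particular $|R|\le1$ implies $\|A\|\le1$.

A frozen compatible critic already fails here. For $R=\delta(a_1+a_2)-a_1a_2$ with small $\delta>0$, Theorem \ref{thm:old} at $\tth=\theta$ gives $f=\delta(a_1+a_2)$ up to a constant. At $u=(x,x,0,\dots,0)$ it predicts the gain $\ell_f=2\delta\tanh x$. The true value is $\ell_A=2\delta\tanh x-\tanh^2x$, which is negative once $\tanh x>2\delta$.

The hypothesis of Theorem \ref{thm:rate} holds with $M=4(2k)^k$, whatever the value of $d$. Indeed, for complex $u$ with $|u|\le1$ we have $|\tanh u_i|\le\tan|u_i|\le|u_i|\tan1$, and hence
\begin{equation}
\|1+z_u\|^2=\prod_i\big(1+|\tanh u_i|^2\big)\le e^{\tan^21}<16 .
\end{equation}
Cauchy's estimate, with radius $1/(2k)$ in each of the $k$ directions, gives the stated $M$.

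A lower bound on the number of parameters needs some restriction on the fitting rule, because one real number can encode the entire reward. We allow either continuity or finite precision. The architecture is arbitrary.

\begin{theorem}\label{thm:lower}
Let $2\le k\le d$ and $p=\lfloor d/k\rfloor$.
\begin{itemize}
\item[(i)] Let $d\le m<p^k$. Consider a rule that assigns a critic to each reward with $|R|\le1$. Suppose either that the critic is determined by $m$ real parameters that depend continuously on $R$, or that the rule takes at most $2^m$ values. Then for some such reward
\begin{equation}
\|A-f\|_U\ge\tfrac12(6\sqrt k)^{-k}\,r^{k-1}\sqrt{\frac dm}.
\end{equation}
\item[(ii)] Let $m\le p^k/2$. Least squares in $H$ with any $m$ fixed features and a fixed offset has bias at least $\frac12\big(r/(2\sqrt k)\big)^{k-1}$ on $U$ for some reward with $|R|\le1$.
\item[(iii)] If least squares in $H$ over a class $\C$ is unbiased on all of $U$ for every reward, then $\overline\C+H_0=\overline\C$. Here $\dim H_0=2^d-1$.
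\end{itemize}
\end{theorem}

\begin{proof}
Choose disjoint blocks $B_1,\dots,B_k\subset\{1,\dots,d\}$ of size $p$. Call a set \emph{transversal} if it consists of one index from each of $B_1,\dots,B_{k-1}$. For a transversal $I$ and signs $\sigma\in\{-1,1\}^I$, let $u^\sigma\in U$ have coordinates $\sigma_ir/\sqrt{k-1}$ on $I$ and zero elsewhere. Put $t=\tanh(r/\sqrt{k-1})$, so that $t\ge r/(2\sqrt k)$. For $j\in B_k$, \eqref{eq:fourier} gives
\begin{equation}
2^{-(k-1)}\sum_\sigma\Big(\prod_{i\in I}\sigma_i\Big)\,\partial_j\ell_g(u^\sigma)=t^{k-1}\,\hat g(I\cup\{j\}).
\end{equation}
By the triangle inequality for vectors indexed by $B_k$, every function $g$ satisfies
\begin{equation}\label{eq:extract}
\|g\|_U\ge t^{k-1}\Big(\sum_{j\in B_k}\hat g(I\cup\{j\})^2\Big)^{1/2}.
\end{equation}

For (i), let $n=\lfloor m/p\rfloor+1$. Then $np>m$ and $n\le p^{k-1}$. Since $m\ge p\ge d/(2k)$, also $n\le2m/p\le4km/d$. Choose $n$ distinct transversals, and let $\Gamma g\in\R^{np}$ list the corresponding coefficients $\hat g(I\cup\{j\})$. By \eqref{eq:extract},
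\begin{equation}\label{eq:gamma}
\|g\|_U\ge t^{k-1}\,|\Gamma g|/\sqrt n .
\end{equation}

We next show that bounded rewards realize a whole ball of coefficients. The set $\{\Gamma R:|R|\le1\}$ is a polytope. Its support function at $y$ is $\E|\phi_y|$, where $\phi_y=\sum_Sy_S\chi_S$ is a polynomial of degree $k$ with $\E\phi_y^2=|y|^2$. Bonami's lemma \cite[Section 9.1]{odonnell} states that $\E\phi^4\le9^k(\E\phi^2)^2$ for every polynomial of degree at most $k$ in independent uniform signs. H\"older's inequality gives $(\E\phi^2)^3\le(\E|\phi|)^2\,\E\phi^4$. Hence $\E|\phi_y|\ge3^{-k}|y|$, and the polytope contains the ball of radius $\varrho=3^{-k}$.

Triangulate the polytope, choose a preimage for each vertex, and extend affinely on each simplex. This gives a continuous map $x\mapsto R_x$ on the ball, with $|R_x|\le1$ and $\Gamma R_x=x$. The advantage $A_x$ differs from $R_x$ by a constant, so $\Gamma A_x=x$ too. Let $f^x$ be the critic assigned to $R_x$. We claim that $|x-\Gamma f^x|\ge\varrho/2$ for some $x$.

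Suppose first that the parameters are continuous. They define a continuous map from the sphere $|x|=\varrho$ in $\R^{np}$ to $\R^m$, with $m<np$. By the Borsuk--Ulam theorem, $f^x=f^{-x}$ for some $x$ on the sphere. One of $x$ and $-x$ is at distance at least $\varrho$ from $\Gamma f^x$. Suppose instead that there are at most $2^m$ critics. Then $2^m$ balls of radius $\varrho/2$ cover at most a fraction $2^{m-np}<1$ of the volume of the ball, and the claim follows again. By \eqref{eq:gamma},
\begin{equation}
\|A_x-f^x\|_U\ge\frac{t^{k-1}\varrho}{2\sqrt n}\ge\tfrac12(6\sqrt k)^{-k}\,r^{k-1}\sqrt{\frac dm}.
\end{equation}

For (ii), let $E$ be the span of the features. The $p^k$ functions $\chi_S$ with $S=I\cup\{j\}$ are orthonormal, so $\sum_S\|\Pi_E\chi_S\|^2\le m\le p^k/2$. Some $S$ therefore has $\langle\chi_S-\Pi_E\chi_S,\chi_S\rangle\ge1/2$. The rewards $\pm\chi_S$ have $Q=A=\pm\chi_S$, and their residuals differ by $2(\chi_S-\Pi_E\chi_S)$. So one of the two residuals has a coefficient at $S$ of absolute value at least $1/2$. Now apply \eqref{eq:extract}.

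For (iii), let $g\in H_0$ be orthogonal to $\partial_iz_u$ for all $i$ and all $u\in U$. Then $\ell_g$ vanishes on $U$, and \eqref{eq:fourier} forces $g=0$. So these features span $H_0$. By Theorem \ref{thm:class}, $\overline\C$ is invariant under adding any multiple of each of them, and hence under adding any element of $H_0$.
\end{proof}

Theorems \ref{thm:rate} and \ref{thm:lower} match in the range
\begin{equation}
2\binom{d+k-1}{k-1}\le m<\lfloor d/k\rfloor^k .
\end{equation}
There the optimal worst-case bias of a critic with $m$ continuously fitted parameters is $r^{k-1}\sqrt{d/m}$, up to factors that depend only on $k$. For large $d$ this covers $m=d^{\,c}$ for every noninteger $c>1$. For critics of finite precision, the bounds match up to the logarithmic number of bits per parameter found above.

For example, take $k=2$ and $d\ge10$. The frozen critic of Theorem \ref{thm:old} with $\beta=\pi_\theta$ has worst-case bias at least of order $r$. So does every least squares critic with up to $\lfloor d/2\rfloor^2/2$ fixed features. An anchored critic with $m\ge2d+2$ parameters reduces this to order $r\sqrt{d/m}$. The gain requires either features that adapt to the reward or a fitting rule other than least squares.

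\section{Conclusions}

We have shown that a least squares critic is unbiased at a target exactly when its class, up to closure, contains a free linear term in the compatible features. Exactness on a whole trust region can require exponentially many parameters. A sum of compatible blocks at a few anchors is exact at chosen targets, is uniformly accurate elsewhere, and supports monotonic improvement without refitting. Its bias has the optimal order as a function of the number of parameters.

Like Theorem \ref{thm:old}, these results concern exact expectations. We make no claim about sample size or running time. In particular, finding a violating anchor is a nonconvex search, and the features of Theorem \ref{thm:rate}(ii) depend on the state occupancy. The precise rate in the transitions where $m$ is of order $d^k$ remains open.

\end{document}
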